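\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Minimax Sample Complexity of Causal Discovery\\
and the Limits of Domain Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-based causal discovery recovers a causal structure from conditional
independence (CI) relations, which in practice are tested on a finite sample.
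Wadhwa and Dong studied the sample size needed for $N$ variables with $\ell$
values each, when every conditional dependence has size greater than $\eps$ in
total variation. Their bound is exponential in $N$ and proportional to
$1/\alpha$, where $\alpha$ is the error probability. Under the same assumptions,
we prove a bound that is logarithmic in $N/\alpha$ for fixed $\ell$ and $\eps$,
with no sparsity prior. We also prove lower bounds for all procedures. They
match our upper bound up to absolute constants when $N/\alpha$ is large, where
the rate is $\log(N/\alpha)/\eps^2$, and when $\eps\le c/N^2$ and
$\alpha\le 1/N$, where the rate is of order at least $\ell^{6(N-2)/7}$. The main
tool is a CI tester whose sample size is optimal in the confidence level as well
as in the other parameters. Finally, we bound the value of sparsity priors and
of partial CI oracles from both sides.
\end{abstract}

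\section{Introduction}
\label{sec:intro}

Predicting the effect of an action requires a causal model, and often the only
data from which to build one are passive observations. The Inferred Causation
(IC) algorithm recovers a causal structure, up to observational equivalence,
from the conditional independences among the variables. With finitely many
observations these must be tested, and the tests are numerous. It is therefore
important to know how much data makes all of them reliable at once.

Wadhwa and Dong~\cite{WD} studied this question for $N$ discrete variables whose
conditional dependences all exceed $\eps$ in total variation. For variables with
$\ell$ values and confidence $1-\alpha$, their main theorem leads to a sample
size of order
\begin{equation}
\label{eq:WD}
\frac{\ell^2}{\alpha\eps^2}\binom N2\,(1+\ell^{3/8})^{N-2}.
\end{equation}
They give no lower bound. We keep their assumptions and ask for the best
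possible sample size. Our answers involve the function
$\Psi(M,L)=\Psi_1+\Psi_2+\Psi_3$, where
\begin{equation}
\label{eq:Psi}
\Psi_1=\min\Big\{\frac{M^{7/8}\ell^{1/2}L^{1/8}}{\eps},
\frac{M^{6/7}\ell^{4/7}L^{1/7}}{\eps^{8/7}}\Big\},\quad
\Psi_2=\frac{M^{3/4}\ell L^{1/4}}{\eps},\quad
\Psi_3=\frac{\ell\sqrt{ML}+L}{\eps^2}.
\end{equation}

This paper makes three contributions.
\begin{itemize}
\item
We show that $O(\Psi(\ell^d,\log(N/\alpha)))$ samples suffice for causal
discovery, where
\begin{equation}
\label{eq:d}
d=\min\Big\{N-2,\ \Big\lfloor\frac{\log\ell}{2\eps^2}\Big\rfloor\Big\}
\end{equation}
(Theorem~\ref{th:upper}). A lower bound for all procedures
(Theorem~\ref{th:lower}) shows that this is optimal up to an absolute constant
both for large $N/\alpha$ and for small $\eps$ and $\alpha$
(Corollary~\ref{cor:tight}).
\item
We show that a single CI test with $M$ conditioning values and error probability
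$\delta$ has sample complexity $\Theta(\Psi(M,\log(1/\delta)))$, for $\eps$ and
$\delta$ below absolute constants (Lemmas~\ref{lem:test} and~\ref{lem:hard}).
\item
We determine the sample complexity under any fixed sparsity prior up to a
constant factor, and under a partial CI oracle up to a factor polynomial in $N$
(Corollaries~\ref{cor:sparse} and~\ref{cor:oracle}, for small $\eps$). In
particular, an expert who answers every CI query but one may save only a
constant factor.
\end{itemize}

Section~\ref{sec:back} discusses earlier work, and Section~\ref{sec:model} sets
up the model and the tester. Section~\ref{sec:theory} contains the results and
their proofs. Section~\ref{sec:compare} compares the rates with earlier ones,
and Section~\ref{sec:conclusion} describes the gaps that remain.

\section{Related Work}
\label{sec:back}

The IC and PC algorithms and their correctness with exact CI information are
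classical~\cite{Pearl,SGS,Meek}. The closest work to ours is~\cite{WD}. Since
then, Gao, Wang and Aragam~\cite{GWA} have derived minimax rates for learning
poly-forests from minimax rates for CI testing, including $\Theta(\log
N/\eps^2)$ for binary variables. Their tests condition on at most one variable,
and their faithfulness assumption is correspondingly weaker than ours. We treat
all DAGs and all alphabet sizes. Upper bounds for continuous variables with
smooth densities appear in~\cite{JGK}, and the number of tests, as opposed to
samples, is studied in~\cite{FZU}.

For a single test at constant confidence, Canonne, Diakonikolas, Kane and
Stewart~\cite{CDKS} proved the upper bound $O(\Psi(M,1))$ (see also~\cite{Kim})
and showed that it is tight for binary $X$ and $Y$. Lower bounds for larger
alphabets are due to Seyfried, Sen and Tomamichel~\cite{SST} and to Seyfried,
Mishra, Sen and Tomamichel~\cite{SMST}. We claim nothing new for a single test
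at constant confidence. Causal discovery needs a small error probability
$e^{-L}$, and majority voting achieves this with $O(L\,\Psi(M,1))$ samples.
Diakonikolas, Gouleakis, Kane, Peebles and Price~\cite{DGKPP} found the optimal
dependence on $L$ for closeness and for unconditional independence, which is our
case $M=1$. To our knowledge, it was not known for conditional independence.

Several of our ingredients are borrowed. Our statistic is a variant of the
closeness statistic of~\cite{DGKPP}, and Lemma~\ref{lem:stat} parallels their
analysis. Splitting heavy symbols is the flattening method of~\cite{DK}, and the
four-sample treatment of rare contexts follows~\cite{CDKS}. The hard instances
for one test adapt the perturbation of~\cite{Paninski}, the heavy symbols
of~\cite{DK,CDKS}, and the moment matching with masking contexts of~\cite{CDKS}.
Bounding a neighborhood by an entropy budget is familiar from undirected
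models~\cite{NBSS,Bresler}. Disjoint copies of a hard instance are used
in~\cite{GWA}. A complete DAG with one optional edge is also the hard instance
in~\cite{LC}, for a different observation model. There faithfulness comes from a
generic choice of parameters, whereas we need it with an explicit margin.

\subsection{Notation}

The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural. We
write $[n]=\{1,\dots,n\}$ and $X_B=(X_k)_{k\in B}$. Norms of arrays are
entrywise, and $|A|$ is the sum of the entries of a nonnegative array $A$.
Throughout, $N,\ell\ge2$, $0<\eps<1$ and $0<\alpha\le1/3$. Multiplying any of
$M,L,\ell,\eps$ by a constant changes $\Psi$ by at most a constant factor.

\section{Mathematical Preliminaries}
\label{sec:model}

This section fixes the model, describes our tester, and records the known
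results that we use.

\subsection{Causal models}

Let $G$ be a directed acyclic graph (DAG) on $V=[N]$, and let $P$ be the law of
variables $(X_i)_{i\in V}$ with values in $\{0,\dots,\ell-1\}$. A \emph{query}
is a triple $(i,j,B)$ with $\{i,j\}$ an unordered pair of nodes and $B\subseteq
V\setminus\{i,j\}$. The set of all queries is $T$. We use $d$-separation in its
usual sense~\cite{Pearl}. The \emph{pattern} of $G$ is its class of
observationally equivalent DAGs.

\begin{definition}[$\eps$-stability]
A law of $(X,Y,Z)$ is \textbf{$\eps$-far} if its total variation distance from
the set of laws with $X\indep Y\mid Z$ exceeds $\eps$. The pair $(G,P)$ is
\textbf{$\eps$-stable} if $P$ factorizes according to $G$, and the law of
$(X_i,X_j,X_B)$ is $\eps$-far whenever $B$ does not $d$-separate $i$ and $j$.
\end{definition}

This is the stability condition of~\cite{WD} together with their Assumption~1.

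\begin{definition}[Minimax sample complexity]
We let $m^*=m^*(N,\ell,\eps,\alpha)$ be the least $n$ for which some procedure,
given $n$ independent samples of $P$, returns the pattern of $G$ with
probability at least $1-\alpha$ for every $\eps$-stable $(G,P)$.
\end{definition}

\begin{proposition}[{\cite{Pearl,Meek}}]
\label{prop:ic}
If $P$ factorizes according to $G$, then $d$-separation implies conditional
independence. Adjacent nodes are never $d$-separated, and nonadjacent nodes
$i,j$ are $d$-separated by $\pa(i)$ or by $\pa(j)$. Given the adjacencies of $G$
and any one $d$-separating set for each nonadjacent pair, the orientation steps
of the IC algorithm return the pattern of $G$.
\end{proposition}

\subsection{Conditional independence testers}

Consider $(X,Y,Z)$, where $X$ and $Y$ have $\ell$ values and $Z$ has $M$ values,
called \emph{contexts}. For a nonnegative matrix $A$, let $\rho(A)$ be its
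$\ell_1$ distance to the nonnegative matrices of rank at most one. Put
$\rho(P)=\sum_z\rho(P(\cdot,\cdot,z))$. Then $\rho(P)=0$ exactly when $X\indep
Y\mid Z$, and $P$ is $\eps$-far if $\rho(P)>2\eps$. The function $\rho$ is
positively homogeneous and $1$-Lipschitz in $\ell_1$.

The $\ell_1$ norm dominates the operator norm, so $\rho(A)$ is at least the sum
of the smallest singular values $s_{\min}$ of any disjoint $2\times2$
submatrices. For a nonnegative $2\times2$ matrix $t$ with $|t|\le1$, and for
$|a'|\le a$,
\begin{equation}
\label{eq:smin}
s_{\min}(t)\ge|\det t|,\qquad
s_{\min}\begin{pmatrix}a+a'&a-a'\\a-a'&a+a'\end{pmatrix}=2|a'|.
\end{equation}

\begin{definition}[Overlap statistic]
For two lists, let $\ov$ be the size of their intersection as multisets. A
\textbf{batch} of order $k$ consists of four lists $A_1,\dots,A_4$ of $k$ pairs
$(x,y)$ each. Let $A_{12}$ join the $x$'s of $A_1$ with the $y$'s of $A_2$, in
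order, and define $A_{34}$ likewise. The \textbf{statistic} of the batch is
\[
\ov(A_1,A_3)+\ov(A_{12},A_{34})-2\ov(A_1,A_{34}).
\]
\end{definition}

Our tester is Algorithm~\ref{alg:test}. Its first statistic detects dependence
in rare contexts, and its second detects dependence in frequent ones.

\begin{algorithm}[ht]
\caption{Testing conditional independence with error probability $e^{-L}$}
\label{alg:test}
\textbf{Input:} $2m$ samples of $(X,Y,Z)$, and the parameters $M,\ell,L$.
\begin{enumerate}
\item Draw $K\sim\Poi(m)$. If $K>2m$, return $true$. Otherwise keep the first
$K$ samples, and let $n_z$ be the number of them in context $z$.
\item In each context with $n_z\ge4$, use the first four samples as a batch of
order $1$. Let $W_1$ be the sum of the statistics of these batches.
\item In each context, write $\lfloor n_z/5\rfloor$ as a sum of positive
integers, all equal to $\lceil m/M\rceil$ except for at most one smaller term.
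Assign to each term $k$ its own $5k$ samples of the context, in order, and do
the following with $s=\min(k,\ell)$.
\begin{enumerate}
\item If $X=x$ occurs $a_x$ times among the first $k$ samples, create
$r_x=1+\lfloor sa_x/k\rfloor$ copies of the symbol $x$. Do the same for $Y$.
\item In the other $4k$ samples, replace each coordinate by an independent
uniformly chosen copy. This gives a batch of order $k$.
\end{enumerate}
Let $W_2$ be the sum of the statistics of these batches.
\item Put $v_1=\min(m,M)$, $v_2=\min(m,M+m^2/(M\ell^2))$ and
$\tau_i=C_1(\sqrt{Lv_i}+L)$, where $C_1$ is a large absolute constant. Return
$true$ if $W_1\le\tau_1$ and $W_2\le\tau_2$, and $false$ otherwise.
\end{enumerate}
\end{algorithm}

\subsection{Concentration inequalities}

The \emph{Chernoff bound} will mean $\Pr(U\le\E U/2)\le e^{-\E U/8}$, which
holds if $U$ is Poisson or a sum of independent $[0,1]$-valued variables. We
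need two further facts.

\begin{proposition}[Self-bounding functions~\cite{MR}]
\label{prop:self}
Let $U\ge0$ be a function of independent variables $\xi_1,\dots,\xi_n$. Suppose
there are functions $U_i$, not depending on $\xi_i$, with $0\le U-U_i\le1$ and
$\sum_i(U-U_i)\le2U$. Then $\Pr(|U-\E U|\ge t)\le2\exp(-t^2/(4\E U+4t))$ for all
$t>0$.
\end{proposition}

\begin{proposition}[Negative association~\cite{JP}]
\label{prop:na}
If $(a_x)_x$ is multinomial and the functions $f_x$ are nonnegative and
nonincreasing, then $\E\prod_xf_x(a_x)\le\prod_x\E f_x(a_x)$.
\end{proposition}

\section{Sample Complexity of Causal Discovery}
\label{sec:theory}

We first analyze one test and then the family of tests that recovers the
pattern. The lower bounds follow in the same order.

\subsection{One test at high confidence}

\begin{lemma}
\label{lem:stat}
Consider independent batches indexed by $h$. Batch $h$ has order $k_h$ and
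consists of independent draws from a law $p_h$ on a finite product set. Let
$q_h$ be the product of the marginals of $p_h$, let $\Gamma$ be the total number
of cells $\omega$ in these sets, and put
\[
D=\sum_hk_h\|p_h-q_h\|_1,\qquad
v=\sum_{h,\omega}\min\{k_hq_h(\omega),\,k_h^2q_h(\omega)^2\}.
\]
Let $W$ be the sum of the statistics, and let $\mu=\E W$.
\begin{enumerate}
\item[(a)] If $D=0$, then $\mu=0$. If every $k_h=1$, then
$\mu=\sum_h\|p_h-q_h\|_2^2$. In general,
\[
\mu\ge\frac{cD^2}{\Gamma+D+(\Gamma\sum_hk_h)^{1/2}}.
\]
\item[(b)] For $L\ge1$, with probability at least $1-e^{-L}/10$ we have
$|W-\mu|\le\mu/2+C(\sqrt{Lv}+L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(p)$ be the vector with entries $\Pr(\Bin(k_h,p_h(\omega))\ge t)$,
indexed by $h$, $\omega$ and integers $t\ge1$. Define $\phi(q)$ likewise. Each
overlap compares two independent lists, and $\min(a,a')=\sum_{t\ge1}\one[a\ge
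t]\one[a'\ge t]$. Hence the three overlaps, summed over $h$, have means
$\|\phi(p)\|_2^2$, $\|\phi(q)\|_2^2$ and $\langle\phi(p),\phi(q)\rangle$. So
$\mu=\|\phi(p)-\phi(q)\|_2^2$, which gives the first two claims.

Fix a cell of a batch of order $k$. Call its two probabilities $a\le a'$, and
put $\theta=k(a'-a)$. The absolute differences of the corresponding entries are
\[
g_t=k\int_a^{a'}\Pr(\Bin(k-1,u)=t-1)\,du .
\]
By Chebyshev's inequality, one set of at most $1+\theta+4\sqrt{ka'}$ integers
has probability at least $3/4$ under every binomial in this integral. By
Cauchy--Schwarz, $\sum_tg_t^2\ge(3\theta/4)^2/(1+\theta+4\sqrt{ka'})$. Over all
cells, the $\theta$'s sum to $D$ and the denominators sum to at most
$\Gamma+D+4(2\Gamma\sum_hk_h)^{1/2}$. A second use of Cauchy--Schwarz proves
(a).

Let $U$ be one of the three summed overlaps. It is a function of the independent
entries of the lists it involves. Deleting an entry lowers $U$ by $0$ or $1$. In
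a cell with counts $a$ and $a'$, at most $2\min(a,a')$ entries lower it. Thus
Proposition~\ref{prop:self} applies. Since $\min(a,a')\le\min(a,aa')$ for
nonnegative integers, $\|\phi(q)\|_2^2\le v$, and so $\E U\le2(v+\mu)$ in all
three cases. With the stated probability, then, $|W-\mu|\le
C(\sqrt{L(v+\mu)}+L)$. This implies (b), since $C\sqrt{L\mu}\le\mu/2+C^2L/2$.
\end{proof}

Flattening can fail to make a marginal small in $\ell_2$. The next lemma shows
that the effect of such a failure on $v$ has an exponential tail, so it can be
summed over batches.

\begin{lemma}
\label{lem:flat}
Condition on the contexts of all samples. A batch of order $k$ from Step~3
contributes at most $8(1+k^2/\ell^2)+\xi+\xi'$ to $v$, where $\xi$ and $\xi'$
depend only on its $k$ samples from Step~3(a) and satisfy $\E e^{\xi/16},\E
e^{\xi'/16}\le e^9$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the two marginals after splitting. The contribution is
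\[
\sum_{i,j}kf_ig_j\min(1,kf_ig_j)\le
\sum_ikf_i\min(1,kf_i^2)+\sum_jkg_j\min(1,kg_j^2).
\]
We bound the first sum; the second is treated in the same way. Let $\pi_x$ be
the probability of $X=x$ in this context, and let $\beta_x=k\pi_x$. The copies
of $x$ contribute $\beta_x\min(1,k\pi_x^2/r_x^2)$. If $a_x\ge\beta_x/2$, then
$r_x\ge s\pi_x/2$, so these symbols together contribute at most
$4k^2/s^2\le4(1+k^2/\ell^2)$. The other symbols contribute at most
\[
\xi=\sum_x\zeta_x\one[a_x<\beta_x/2],\qquad
\zeta_x=\min(\beta_x,\pi_x\beta_x^2).
\]
Proposition~\ref{prop:na}, the Chernoff bound and $e^t-1\le te^t$ give
\[
\E e^{\xi/16}\le\prod_x\big(1+e^{-\beta_x/8}(e^{\zeta_x/16}-1)\big)
\le\exp\Big(\sum_x\pi_x\frac{\beta_x^2e^{-\beta_x/16}}{16}\Big)\le e^9.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:test}
There is an absolute constant $A$ with the following property. If $L\ge1$ and
$m\ge A\,\Psi(M,L)$, then with probability at least $1-e^{-L}$,
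Algorithm~\ref{alg:test} returns $true$ when $X\indep Y\mid Z$ and $false$ when
the law is $\eps$-far.
\end{lemma}

\begin{proof}
We discard five events, each of probability at most $e^{-L}/10$. The first is
$K>2m$, which has probability at most $e^{-m/3}$.

Condition on the contexts. Step~2 has at most $v_1$ batches, so its $v$ is at
most $v_1$. Step~3 has at most $2M$ batches, their orders sum to at most $m$,
and each has at most $4\ell^2$ cells. The batches are independent. By
Lemma~\ref{lem:flat} and Markov's inequality for $e^{\sum\xi/16}$ and
$e^{\sum\xi'/16}$, outside a second event the $v$ of Step~3 is at most
$C(M+m^2/(M\ell^2)+L)$. It is also at most $m$, so it is at most $C(v_2+L)$.

Let $\mu_1$ be the mean of $W_1$ given the contexts. Let $\mu_2$ be the mean of
$W_2$ given the contexts and the samples of Step~3(a). By
Lemma~\ref{lem:stat}(b), if $C_1$ is large, then outside two more events
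$|W_i-\mu_i|\le\mu_i/2+\tau_i$ for $i=1,2$. Splitting symbols does not change
the $\ell_1$ distance between a law and the product of its marginals. Under
conditional independence we therefore have $\mu_1=\mu_2=0$, and the answer is
$true$.

Now let the law be $\eps$-far. It suffices to show that $\mu_i>4\tau_i$ for some
$i$. Let $\eps_z$ be the total variation distance between the law of $(X,Y)$
given $Z=z$ and the product of its marginals, and let $\lambda_z=mP(Z=z)$. Then
$\sum_z\lambda_z\eps_z>m\eps$. Before the truncation in Step~1, the $n_z$ are
independent $\Poi(\lambda_z)$ variables. The fifth event is the failure of the
Chernoff bound in whichever of the following cases holds.

\emph{Case 1: $\sum_{\lambda_z<1}\lambda_z\eps_z\ge m\eps/2$.}
Then $M\ge m\eps/2\ge L$, so $v_1\ge L$. Let $U=\sum_z\one[n_z\ge4]\eps_z^2$. By
H\"older's inequality and $m\ge A\Psi_1$,
\[
\E U\ge c\sum_{\lambda_z<1}(\lambda_z\eps_z)^4\ge\frac{c(m\eps)^4}{M^3}
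\ge cA^3\ell^2\sqrt{Lv_1}\ge cA^3L .
\]
So $U\ge\E U/2$ outside the fifth event. By Lemma~\ref{lem:stat}(a),
$\mu_1\ge4U/\ell^2>4\tau_1$ when $A$ is large.

\emph{Case 2: $\sum_{\lambda_z\ge1}\lambda_z\eps_z\ge m\eps/2$.}
The variable $\lfloor n_z/5\rfloor$ dominates a sum of $\lfloor\lambda_z\rfloor$
independent copies of $\one[\Poi(1)\ge5]$. Hence $D=2\sum_z\lfloor
n_z/5\rfloor\eps_z\ge cm\eps$, except with probability $e^{-cm\eps}$. Since
$\Gamma\le8M\ell^2$, Lemma~\ref{lem:stat}(a) gives
\[
\mu_2\ge c\min\Big\{m\eps,\ \frac{m^{3/2}\eps^2}{\ell\sqrt M},\
\frac{m^2\eps^2}{M\ell^2}\Big\}.
\]
Because $m\ge A\Psi_3$, the first two terms are at least $\sqrt{ALm}$, while
$\tau_2\le2C_1\sqrt{Lm}$. Because $m\ge A\max(\Psi_2,\Psi_3)$, the third term is
at least $A$ times each of $\sqrt{LM}$, $m\sqrt L/(\ell\sqrt M)$ and $L$, while
$\tau_2$ is at most $C_1$ times their sum. So $\mu_2>4\tau_2$ when $A$ is large.
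\end{proof}

\subsection{The family of tests}

Let $U_i$ be the set of nodes $j\ne i$ that are joined to $i$ by a path without
colliders. It contains $\pa(i)$. Under $\eps$-stability it is the set of $j$ for
which $X_i$ and $X_j$ are dependent. The next lemma shows that $\eps$-stability
already forces sparsity.

\begin{lemma}
\label{lem:entropy}
If $(G,P)$ is $\eps$-stable, then $|U_i|\le\log\ell/(2\eps^2)$ for every $i$.
\end{lemma}

\begin{proof}
List $U_i$ as $j_1,j_2,\dots$ in nonincreasing order of the length of the
shortest collider-free path to $i$, and put $B_s=\{j_1,\dots,j_{s-1}\}$. An
interior node of a shortest such path from $i$ to $j_s$ has a strictly shorter
collider-free path to $i$, so it is not in $B_s$. Thus $B_s$ does not
$d$-separate $i$ and $j_s$. Conditional mutual information is the
Kullback--Leibler divergence to a conditionally independent law, so Pinsker's
inequality gives $I(X_i;X_{j_s}\mid X_{B_s})\ge2\eps^2$. By the chain rule,
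these terms sum to $I(X_i;X_{U_i})\le\log\ell$.
\end{proof}

This suggests the following variant of the IC algorithm. First test every pair
with $B=\emptyset$, and let $\hat U_i$ be the set of nodes found dependent on
$i$. Stop with an arbitrary output if some $|\hat U_i|>d+1$. Otherwise test
every $(i,j,B)$ with $j\in\hat U_i$ and $B\subseteq\hat U_i\setminus\{j\}$. Join
the pairs for which no test returned $true$, record an accepted set $B$ for each
other pair, and run the orientation steps. A query with $|B|=s$ is tested by
Algorithm~\ref{alg:test} with
\[
M=\ell^s,\qquad L=L_s:=\log\Big(N^3\binom ds\Big/\alpha\Big).
\]
All tests share the same data.

\begin{theorem}[Upper bound]
\label{th:upper}
Let $d$ be as in~\eqref{eq:d}. Given $C\,\Psi(\ell^d,\log(N/\alpha))$ samples
from an $\eps$-stable pair, this algorithm returns the pattern of $G$ with
probability at least $1-\alpha$. In particular,
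\[
m^*\le C\,\Psi\big(\ell^d,\log(N/\alpha)\big).
\]
\end{theorem}

\begin{proof}
Consider the nonrandom family of queries that have either $B=\emptyset$, or
$j\in U_i$ and $B\subseteq U_i\setminus\{j\}$. In the second case
$|U_i\setminus\{j\}|\le d$ by Lemma~\ref{lem:entropy}. So the family has at most
$N^2\binom ds$ queries with $|B|=s$. If each test has enough samples, then by
Lemma~\ref{lem:test} and a union bound they are all correct, except with
probability $(d+1)\alpha/N\le\alpha$. In that case $\hat U_i=U_i$ for all $i$,
no other test is run, and the output is correct by Proposition~\ref{prop:ic}.

It remains to check the sample size. Put $L=\log(N/\alpha)$ and $t=d-s$. Since
$\binom ds\le\min(N^t,2^d)$, we have $L_s\le(3+t)L$ and $L_s\le3L+d$. Every
monomial of~\eqref{eq:Psi} that involves $M$ has exponent at least $1/2$ in $M$
and at most $1/2$ in $L$. Passing from $(\ell^d,L)$ to $(\ell^s,L_s)$ multiplies
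it by at most $2^{-t/2}(3+t)^{1/2}\le2$. For the remaining monomial,
$L_s\le3L+\ell\sqrt{\ell^dL}$. Hence $\Psi(\ell^s,L_s)\le3\Psi(\ell^d,L)$.
\end{proof}

\subsection{Lower bounds for one test}

To place hard testing instances inside a causal model, we need their contexts to
be spread out. We build this into the definition.

\begin{definition}[Hard prior]
\label{def:hard}
A \textbf{prior at distance $\eps$} is a finitely supported law of a pair
$(b,H)$, where $b\in\{0,1\}$ and $H$ is a law of $(X,Y,Z)$ with $M$ contexts. We
require $\rho(H)=0$ if $b=0$, $\rho(H)>2\eps$ if $b=1$, and in both cases
\begin{equation}
\label{eq:spread}
\sum_zH(Z=z)^2\le C_2M^{-6/7},
\end{equation}
where $C_2$ is a large absolute constant. The prior is
\textbf{$(n,\delta)$-hard} if every randomized rule that guesses $b$ from $n$
samples of $H$ errs with probability greater than $\delta$.
\end{definition}

We describe one context by a random nonnegative $\ell\times\ell$ matrix
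$\Lambda$, with finitely supported law $\Pi_0$ or $\Pi_1$. Given $\Lambda$, the
cell counts are independent Poisson variables with these means, and
$\Poi_\Lambda$ is their mass function. Let $F_b=\E_{\Pi_b}\Poi_\Lambda$, and let
\[
\Delta=\sum_w\frac{(F_1(w)-F_0(w))^2}{F_1(w)+F_0(w)}.
\]
If $|F_1-F_0|\le R_1+R_2$ with $R_1,R_2\ge0$, then considering the larger of the
two at each point gives
\begin{equation}
\label{eq:split}
\Delta\le4\sum_wR_1(w)^2/F_0(w)+2\sum_wR_2(w).
\end{equation}
Fix a small absolute constant $\kappa>0$. We call $(\Pi_0,\Pi_1)$ a
\emph{$(k,\eta)$-pair} if:
\begin{enumerate}
\item[(i)] under both laws, $\E|\Lambda|\le k/\kappa$,
$\E|\Lambda|^2\le(k+k^2)/\kappa$ and $\Pr(|\Lambda|\ge\kappa k)\ge\kappa$;
\item[(ii)] $\rho(\Lambda)=0$ under $\Pi_0$, and
$\Pr(\rho(\Lambda)\ge\kappa\eta k)\ge\kappa$ under $\Pi_1$.
\end{enumerate}

\begin{lemma}
\label{lem:tensor}
There is an absolute constant $C_3$ with the following property. Let $L\ge8$,
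$M\ge C_3L$ and $k\ge(L/M)^{1/7}$. If some $(k,\eta)$-pair has $\Delta\le
L/(4M)$, then there is a $(\lfloor cMk\rfloor,e^{-L})$-hard prior at distance
$c\eta$.
\end{lemma}

\begin{proof}
Put $\zeta=1-\Delta/2\ge1/2$. The identity $4F_0F_1=(F_0+F_1)^2-(F_0-F_1)^2$
shows that $F_*=2F_0F_1/(\zeta(F_0+F_1))$ is a probability law. The densities
$g_b=F_*/F_b$ are at most $4$, and $\E_{F_0}g_0^2+\E_{F_1}g_1^2=2/\zeta$. Each
summand is at least $1$, so $\E_{F_b}g_b^2\le1+2\Delta$.

Let $\mathbb P_b$ be the law of $M$ independent pairs $(\Lambda_z,w_z)$ of means
and counts, with $\Lambda_z\sim\Pi_b$. Let $\tilde{\mathbb P}_b$ have density
$\prod_zg_b(w_z)$ with respect to $\mathbb P_b$. This density has second moment
at most $e^{L/2}$. Under both $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_1$,
the contexts are independent and the counts have law $F_*^{\otimes M}$.

In one context, the reweighting changes probabilities by at most
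$\sqrt{2\Delta}\le\kappa/2$, and it multiplies nonnegative expectations by at
most $4$. By the Chernoff and Markov inequalities, the event $\mathcal G_b$
defined by
\[
\frac{\kappa^2Mk}4\le\sum_z|\Lambda_z|\le\frac{64Mk}\kappa,\qquad
\sum_z|\Lambda_z|^2\le\frac{64M(k+k^2)}\kappa,\qquad
\sum_z\rho(\Lambda_z)\ge\frac{b\,\kappa^2\eta Mk}4
\]
has $\tilde{\mathbb P}_b(\mathcal G_b)\ge3/4$. To define the prior, choose $b$
fairly, draw $(\Lambda_z)_z$ from $\mathbb P_b$ conditioned on $\mathcal G_b$,
and normalize it to a law $H$. Note that $Mk\ge M^{6/7}L^{1/7}\ge C_3^{6/7}L$.
The prior is at distance $c\eta$, and~\eqref{eq:spread} holds because its left
side is at most $C/M+C/(Mk)$.

Let $n=\lfloor\kappa^2Mk/8\rfloor$, and consider a rule that uses $n$ samples
and has error probability $e_b$ given $b$. Define a rule $\psi$ on counts by
listing the counted points in random order and passing on the first $n$, with
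output $0$ if there are too few. Given any $(\Lambda_z)_z$ in $\mathcal G_b$,
there are too few with probability at most $e^{-\kappa^2Mk/32}\le e^{-L}$. Thus
$\mathbb P_b(\mathcal G_b,\psi\ne b)\le e_b+e^{-L}$.

The counts have the same law under $\tilde{\mathbb P}_0$ and $\tilde{\mathbb
P}_1$, so $\tilde{\mathbb P}_b(\psi\ne b)\ge1/2$ for some $b$. For this $b$ we
have $\tilde{\mathbb P}_b(\mathcal G_b,\psi\ne b)\ge1/4$, and Cauchy--Schwarz
gives $\mathbb P_b(\mathcal G_b,\psi\ne b)\ge e^{-L/2}/16$. Since $L\ge8$,
\[
(e_0+e_1)/2\ge e^{-L/2}/32-e^{-L}/2>e^{-L}.\qedhere
\]
\end{proof}

We now give two constructions, for even $\ell$. The first hides the dependence
behind heavy rows and columns.

\begin{lemma}
\label{lem:heavy}
For $1\le k\le\ell/2$ and $0<\eta\le1/2$, there is a $(k,\eta)$-pair with
$\Delta\le C(\eta k/\ell)^4$.
\end{lemma}

\begin{proof}
Choose independent weights $f_x$ and $g_y$, each equal to $1/k$ with probability
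$k/\ell$ and to $1/\ell$ otherwise. Under $\Pi_0$, let $\Lambda_{xy}=kf_xg_y$.
Under $\Pi_1$, add $\pm\theta$ to each cell with independent fair signs, where
$\theta=\eta k/\ell^2$.

We have $k/2\le|\Lambda|\le2k|f||g|$. Also $|f|$ is at most
$1+\Bin(\ell,k/\ell)/k$, so $k\ge1$ gives
\begin{equation}
\label{eq:mgf}
\E e^{t|f|}=\E e^{t|g|}\le\exp(t+e^t-1)\qquad(t\ge0).
\end{equation}
This proves (i). For (ii), partition the matrix into $2\times2$ blocks. With
probability at least $2^{-8}$, a given block has all four weights equal to
$1/\ell$ and a checkerboard of signs. Hence, with probability at least $2^{-9}$,
at least a $2^{-9}$ fraction of the blocks are of this kind. Then
$\rho(\Lambda)\ge2^{-10}\eta k$ by~\eqref{eq:smin}.

For a cell $\omega$ with indicator matrix $\one_\omega$, let $\nabla_\omega
F(w)=F(w-\one_\omega)-F(w)$. This operator has norm at most $2$ on $\ell_1$, and
on $\Poi_\Lambda$ it acts as $\partial/\partial\Lambda_\omega$. Taylor expansion
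therefore gives $F_1=\prod_\omega\cosh(\theta\nabla_\omega)F_0$. Put
$r=\theta^2\ell^2=(\eta k/\ell)^2\le1/16$. Then $|F_1-F_0|\le R_1+R_2$, where
\[
R_1(w)=\frac r{2\ell^2}\sum_\omega
\big(F_0(w-2\cdot\one_\omega)+2F_0(w-\one_\omega)+F_0(w)\big)
\]
and $\sum_wR_2(w)\le\cosh(2\theta)^{\ell^2}-1-2r\le4r^2$. By~\eqref{eq:split},
it remains to show that $R_1/(rF_0)$ has bounded second moment under $F_0$. All
expectations below are under $\Pi_0$.

Since $\Lambda_\omega\ge k/\ell^2$, we have $F_0(w-\one_\omega)\le
F_0(w)\,w_\omega\ell^2/k$. For the double shift at $\omega=(x,y)$, let
$f^+,g^+,\Lambda^+$ result from resetting $f_x$ and $g_y$ to $1/k$. Then
$\Lambda^+\ge\Lambda$ entrywise, $|\Lambda^+|-|\Lambda|\le|f^+|+|g^+|$ and
$\Lambda^+_\omega=1/k$. So
\[
\Poi_\Lambda(w-2\cdot\one_\omega)
\le e^{|f^+|+|g^+|}\,k^2w_\omega(w_\omega-1)\Poi_{\Lambda^+}(w).
\]
The law of $(f^+,g^+)$ is that of $(f,g)$ conditioned on an event of probability
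$k^2/\ell^2$. Taking expectations,
\[
F_0(w-2\cdot\one_\omega)\le
\ell^2w_\omega(w_\omega-1)\,F_0(w)\,\E[e^{|f|+|g|}\mid w].
\]
With $Q=\sum_\omega w_\omega(w_\omega-1)$, we obtain
\[
\frac{2R_1(w)}{rF_0(w)}\le Q\,\E[e^{|f|+|g|}\mid w]+\frac{2|w|}k+1 .
\]
Given $f$ and $g$, the mean of $Q$ is $\sum_\omega\Lambda_\omega^2\le|f||g|$ and
its variance is
$\sum_\omega(4\Lambda_\omega^3+2\Lambda_\omega^2)\le6|f||g|$. By Jensen's
inequality and~\eqref{eq:mgf}, the first term has second moment at most
$\E[Q^2e^{2|f|+2|g|}]\le C$. Finally, $\E|w|^2\le Ck^2$ by (i).
\end{proof}

In the second construction, three samples from a context reveal nothing.

\begin{lemma}
\label{lem:light}
For $k>0$, $0<\eta\le1$ and $\eta k\le1$, there is a $(k,\eta)$-pair with
$\Delta\le C(\eta k)^8/(\ell^4\min(k,1))$.
\end{lemma}

\begin{proof}
Group the symbols into $h=\ell/2$ classes of size two. Let $\sigma$ and
$\sigma'$ be independent random sign functions on the symbols. Each takes
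opposite values within a class and is fair and independent across classes. Put
\[
p(x,y)=\ell^{-2}\big(1+u\sigma(x)+u\sigma'(y)+\tfrac1{16}\sigma(x)\sigma'(y)\big).
\]
Under $\Pi_0$, let $u=\pm1/4$ with equal probabilities, so that $p$ is a product
law. Under $\Pi_1$, let $u=0$ with probability $1/2$ and $u=\pm\sqrt2/4$ with
probability $1/4$ each. The first three moments of $u$ agree, and $p$ is always
a probability law. If $u=0$, then $\rho(p)\ge1/32$ by~\eqref{eq:smin}.

Let $f$ be the equal mixture of four laws: the uniform law on all symbols, and
the uniform laws on three independent uniformly chosen classes. Let $g$ be an
independent copy of $f$. Put $\lambda=\eta k$ and $q=\min(k,1)/4$. We take
$\Lambda=\lambda p$ with probability $1/2$, and $\Lambda=f\otimes g$ with
probability $q$. Otherwise $\Lambda$ has one nonzero entry, equal to $k$, in a
fixed cell. Conditions (i) and (ii) follow.

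Listing the counted points in random order does not change $\Delta$. For a list
$w=(x_i,y_i)_{i\le j}$, let $\nu_b(w)=\E_{\Pi_b}\prod_ip(x_i,y_i)$ and
$\nu(w)=\E\prod_if(x_i)g(y_i)$. Then
\[
|F_1(w)-F_0(w)|\le\frac{\lambda^j}{j!}|\nu_1(w)-\nu_0(w)|,\qquad
F_0(w)\ge\frac{q\,\nu(w)}{e\,j!}.
\]
Expanding the product gives
\[
\nu_b(w)=\ell^{-2j}\sum_{I,J\subseteq[j]}16^{-|I\cap J|}\,
\E_{\Pi_b}\big[u^{|I\triangle J|}\big]\,
\E\prod_{i\in I}\sigma(x_i)\,\E\prod_{i\in J}\sigma'(y_i).
\]
Let $\mathcal E_I$ be the event that each class occurs an even number of times
among $(x_i)_{i\in I}$. Define $\mathcal E'_J$ likewise for $(y_i)_{i\in J}$.
Then
\[
|\nu_1(w)-\nu_0(w)|\le
\sum_{|I\triangle J|\ge4}\ell^{-2j}\,\one[\mathcal E_I]\,\one[\mathcal E'_J].
\]
There are at most $4^j$ terms, and only even $|I|$ and $|J|$ contribute. After
multiplying by $\lambda^j/j!$, let $R_2$ collect the terms with
$\max(|I|,|J|)\ge8$, and let $R_1$ collect the rest.

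For uniform symbols, $\Pr(\mathcal E_I)$ is the $|I|$-th moment of an average of
$h$ fair signs. For $|I|\ge8$ this is at most $105h^{-4}$. Hence
\[
\sum_wR_2(w)\le C\ell^{-4}\sum_{j\ge8}(4\lambda)^j/j!\le C\lambda^8\ell^{-4}.
\]

A term of $R_1$ has $|I|,|J|\le6$, $|I|+|J|\ge4$ and $j\ge4$. On $\mathcal E_I$,
one of the at most $15$ perfect matchings $\pi$ of $I$ joins only positions in
the same class. Let $\upsilon_\pi$ be the uniform law on the sequences
$(x_i)_{i\le j}$ with that property. Then $\ell^{-j}\one[\mathcal E_I]\le
h^{-|I|/2}\sum_\pi\upsilon_\pi$. With probability $4^{-j}$, $j$ draws from $f$
use the $t$-th random class on the $t$-th pair of $\pi$, for every $t$, and the
uniform component elsewhere. So $\upsilon_\pi\le4^j\,\E\prod_if(x_i)$. The same
holds for $J$, and therefore $R_1(w)\le C\ell^{-2}(64\lambda)^j\nu(w)/j!$. It
follows that
\[
\sum_w\frac{R_1(w)^2}{F_0(w)}\le
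\frac C{q\ell^4}\sum_{j\ge4}\frac{(64\lambda)^{2j}}{j!}
\le\frac{C\lambda^8}{q\ell^4}.
\]
Now apply~\eqref{eq:split}.
\end{proof}

\begin{lemma}
\label{lem:hard}
For all $M\ge1$, $L\ge8$ and $\eps\le c$, there is a $(\lfloor
c\,\Psi(M,L)\rfloor,e^{-L})$-hard prior at distance $\eps$.
\end{lemma}

\begin{proof}
Leaving one symbol unused if necessary, we assume that $\ell$ is even. Let
$\eta$ be a large constant multiple of $\eps$, so that the priors below are at
distance $\eps$. In this proof, $\Psi_1,\Psi_2,\Psi_3$ are evaluated at $\eta$.
Fix a small constant $c_0\le1/2$. We may assume $\eta\le c_0$.

We first obtain $\Psi_3$. For $b=0$, let $H$ be uniform. For $b=1$, partition
the cells of each context into $2\times2$ blocks, $n_0=M\ell^2/4$ in all.
Multiply the entries of each block by $1\pm\eta$ in a checkerboard with an
independent fair sign. Then $\rho(H)\ge\eta/2$, and $Z$ is uniform. Let
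$\bar\sigma$ be an average of $n_0$ fair signs. The likelihood ratio of $n$
samples has second moment
\[
\E(1+\eta^2\bar\sigma)^n\le\cosh(n\eta^2/n_0)^{n_0}
\le\exp\big(\min\{n\eta^2,\,n^2\eta^4/(2n_0)\}\big).
\]
This is at most $e^{L/2}$ when $n\le\Psi_3/4$. By Cauchy--Schwarz, a rule with
error at most $1/2$ given $b=1$ then has error at least $e^{-L/2}/4$ given
$b=0$. So this prior, with $b$ fair, is $(n,e^{-L})$-hard.

Put $u=M/L$. If $u\le C_3$, then $\Psi_1+\Psi_2\le C\Psi_3$ and we are done.

If $C_3<u\le\ell^4$, then $\Psi_1\le\Psi_2$. Put
$k=c_0\Psi_2/M=c_0\ell u^{-1/4}/\eta\ge1$. If $k>\ell/2$, then
$u^{1/4}\le1/\eta$, so $\Psi_2\le\Psi_3$ and we are done. Otherwise
Lemma~\ref{lem:heavy} gives $\Delta\le Cc_0^4/u\le1/(4u)$, and
Lemma~\ref{lem:tensor} applies.

If $u>\max(C_3,\ell^4)$, then $\Psi_2\le\Psi_1$. Put
\[
k=c_0\Psi_1/M=c_0\min\{u^{-1/8}\ell^{1/2}\eta^{-1},\,u^{-1/7}\ell^{4/7}\eta^{-8/7}\}.
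\]
Then $\eta k\le1$ and $k\ge u^{-1/7}$. Also $\eta^8k^8/\ell^4\le c_0^8/u$ and
$\eta^8k^7/\ell^4\le c_0^7/u$. Lemma~\ref{lem:light} gives $\Delta\le1/(4u)$,
and Lemma~\ref{lem:tensor} applies again.
\end{proof}

\subsection{Lower bounds for causal discovery}

A hard testing instance need not be $\eps$-stable, since nothing controls its
other queries. We repair all of them at once by mixing in a fixed law. The hard
instance keeps a constant share of the mass, so only a constant factor is lost.

\begin{lemma}
\label{lem:embed}
Let $r\ge1$ if $\ell\ge3$, and $r\ge4$ if $\ell=2$. Let $L\ge8$ and $\eps\le
c/r^2$. There is a random pair $(b,P)$, with $P$ a law of $r+2$ variables
$X,Y,Z_1,\dots,Z_r$, such that:
\begin{enumerate}
\item[(a)] the query of $X$ and $Y$ given all of $Z$ has $\rho=0$ if $b=0$, and
$\rho>2\eps$ if $b=1$;
\item[(b)] every other query has $\rho>2\eps$;
\item[(c)] every rule that guesses $b$ from at most $c\,\Psi(\ell^r,L)$ samples
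of $P$ errs with probability greater than $e^{-L}/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Remove from $\{0,\dots,\ell-1\}^r$ the binary vectors whose weight $|z|$ is odd
or at most $2$, and call the remaining set $\mathcal Z$. Its size $M$ is at
least $\ell^r-2^r$ if $\ell\ge3$, and equals $2^{r-1}-1-\binom r2$ if $\ell=2$.
In both cases $M\ge\ell^r/16$. Let $\gamma\le1/6$ be an absolute constant chosen
below. Draw $(b,H)$ from the prior of Lemma~\ref{lem:hard} with $M$ contexts at
distance $\eps/\gamma$.

For a bijection $\iota:[M]\to\mathcal Z$, let $H_\iota$ be $H$ with its contexts
relabeled. Call $\iota$ \emph{good} if
\begin{equation}
\label{eq:good}
H_\iota(Z_I=0)\le16\cdot2^{-|I|}+C_4/r\qquad\text{for all }I\subseteq[r].
\end{equation}
For uniform $\iota$, the left side has mean at most $16\cdot2^{-|I|}$. The
events $\{\iota(z)_I=0\}$ for distinct $z$ have nonpositive covariance, so its
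variance is at most $16\cdot2^{-|I|}C_2M^{-6/7}$ by~\eqref{eq:spread}. These
variances sum to at most $C(3/2)^r2^{-6r/7}\le C/r^2$. By Chebyshev's
inequality, at least $3/4$ of all bijections are good when the absolute constant
$C_4$ is large. Choose $\iota$ uniformly among the good ones.

Let $Q_0$ be the point mass at $0$. Let $Q_1$ be uniform on the binary points
$(x,y,z)$ that have either $|z|=1$, or $|z|=2$ and $x=y=0$. There are $r(r+7)/2$
such points, and under $Q_1$ each coordinate equals $1$ with probability at most
$4/r$. Let $Q_2$ be uniform on the binary points with $|z|$ odd. Put
\[
P=(1-3\gamma)Q_0+\gamma(Q_1+Q_2+H_\iota).
\]
In each context outside $\mathcal Z$, the pair $(X,Y)$ is constant or uniform on
$\{0,1\}^2$. So the query in (a) has $\rho=\gamma\rho(H)$, which proves (a).

Write the $r+2$ variables as $(X_v)_v$, and take any other query $(i,j,B)$. Put
$s=|B|$ and
\[
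t_{aa'}=P(X_i=a,\,X_j=a',\,X_B=0),\qquad a,a'\in\{0,1\}.
\]
Clearly $t_{00}\ge1/2$. Some atom of $Q_1$ contributes to $t_{11}$. If $i,j$ are
not the pair $X,Y$, it is the point with ones exactly at $i$ and $j$. Otherwise
we add a one at a coordinate of $Z$ outside $B$. If some coordinate of $Z$ lies
outside $B\cup\{i,j\}$, then $Q_2$ contributes $\gamma2^{-s-2}$ to $t_{11}$. If
none does, then $s\ge r-2$ and $2^{-s}\le5/r^2$. In either case,
\[
t_{11}\ge c\gamma(r^{-2}+2^{-s}).
\]
On the other hand, $Q_2(X_B=0)\le2^{1-s}$, and $B$ contains at least $s-2$
coordinates of $Z$. With~\eqref{eq:good} and the bound on $Q_1$, this gives
$t_{10},t_{01}\le C\gamma(r^{-1}+2^{-s})$. These constants do not depend on
$\gamma$. For small enough $\gamma$,
\[
\det t\ge(c\gamma-C\gamma^2)(r^{-2}+2^{-s})\ge\frac{c\gamma}{2r^2}.
\]
By~\eqref{eq:smin} and the assumption on $\eps$, this proves (b).

For (c), let $\psi$ be a rule that uses $n\le c\,\Psi(\ell^r,L)$ samples. From
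$n$ samples of $H$ and any bijection $\iota$, we can simulate $n$ samples of the
corresponding $P$. Given the samples of $H$, let $\bar\psi$ be the more likely
output of $\psi$ when $\iota$ is uniform over all bijections. Whenever
$\bar\psi$ is wrong, $\psi$ errs with probability at least $1/2$ for uniform
$\iota$, and hence with probability at least $1/4$ for a uniform good $\iota$.
By Lemma~\ref{lem:hard}, $\bar\psi$ is wrong with probability greater than
$e^{-L}$.
\end{proof}

\begin{theorem}[Lower bound]
\label{th:lower}
Let $0\le r\le N-2$ be an integer with $\eps\le c/(r+2)^2$, and let $J=\lfloor
N/(r+2)\rfloor$. Then
\[
m^*\ge c\,\Psi\big(\ell^r,\log(J/\alpha)\big).
\]
This holds even if every nonadjacent pair is known to have a $d$-separating set
of size at most $r$.
\end{theorem}

\begin{proof}
A majority vote over a constant number of independent runs reduces the error
from $1/3$ to $e^{-11}$, so we may assume $\alpha\le e^{-11}$. Put
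$L=\log(J/(8\alpha))$. Then $L\ge8$ and $L\ge\frac12\log(J/\alpha)$.

Form $J$ disjoint blocks of $r+2$ nodes, and give each block an independent draw
$(b,P)$ from Lemma~\ref{lem:embed}. The joint law is the product over blocks,
with independent fair bits at any leftover nodes. The graph of a block is the
complete DAG in the order $Z_1,\dots,Z_r,X,Y$, with the edge $X\to Y$ removed if
$b=0$. The law factorizes according to this graph by (a). In the cases that
Lemma~\ref{lem:embed} excludes, $\ell^r\le8$. There we use instead $J$ two-node
blocks from Lemma~\ref{lem:hard} with $M=1$, and note that
$\Psi(\ell^r,L)\le8\Psi(1,L)$.

Nodes of different blocks are always $d$-separated. Conditioning on independent
variables does not change $\rho$, by homogeneity. So (a) and (b) show that the
model is $\eps$-stable. Every nonadjacent pair is separated by $\emptyset$ or by
the $Z$ of its block.

The pattern determines all $J$ bits. Their posterior law is a product, so the
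best probability of guessing them all is the product of the best probabilities
for the blocks. With at most $c\,\Psi(\ell^r,L)$ samples, this is less than
$(1-2\alpha/J)^J\le e^{-2\alpha}\le1-\alpha$.
\end{proof}

The two theorems agree at both ends of the parameter range.

\begin{corollary}[Minimax rates]
\label{cor:tight}
\leavevmode
\begin{enumerate}
\item[(a)] If $\eps\le c/N^2$ and $\alpha\le1/N$, then
$m^*\asymp\Psi(\ell^{N-2},\log(1/\alpha))$. For $1/N<\alpha\le1/3$, the same
holds up to a factor $C\sqrt{\log N}$.
\item[(b)] If $\eps\le c$ and $\log(N/\alpha)\ge\ell^{d+2}$, then
$m^*\asymp\log(N/\alpha)/\eps^2$. For fixed $\ell$ and $\eps$, this covers all
large $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $d=N-2$, and we take $r=N-2$. If $\alpha\le1/N$, then
$\log(N/\alpha)\le2\log(1/\alpha)$. In general, replacing $\log(1/\alpha)$ by
$\log(N/\alpha)$ multiplies the monomials involving $M$ by at most $\sqrt{1+\log
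N}$. It adds $\eps^{-2}\log N\le\eps^{-2}\ell\sqrt M$ to the remaining one. In
(b), put $L=\log(N/\alpha)$. Then $\Psi_1,\Psi_2\le\Psi_3\le2L/\eps^2$ at
$M=\ell^d$, and we take $r=0$.
\end{proof}

\subsection{The value of domain expertise}

Wadhwa and Dong measure the value of expertise by comparing two upper bounds.
With lower bounds in hand, we can compare the sample complexities themselves.
Let $m^*_R$ be the minimax sample complexity under the \emph{sparsity prior}
that every nonadjacent pair has a $d$-separating set of size at most $R$.

\begin{corollary}[Sparsity priors]
\label{cor:sparse}
Let $0\le R\le N-2$, $\eps\le c/(R+2)^2$ and $L=\log(\lfloor
N/(R+2)\rfloor/\alpha)$. Then
\[
c\,\Psi(\ell^R,L)\le m^*_R\le C\,\Psi(\ell^R,(R+2)L)\le C(R+2)\,\Psi(\ell^R,L).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, test all queries
with $|B|\le R$. There are at most $(R+2)^2(eN/(R+2))^{R+2}$ of them. Apply
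Lemma~\ref{lem:test}, a union bound and Proposition~\ref{prop:ic}.
\end{proof}

Following~\cite{WD}, a \emph{partial CI oracle} gives the true answers to a
fixed set $S\subsetneq T$ of queries. Let $m^*_S$ be the minimax sample
complexity with such an oracle. Up to a factor polynomial in $N$, it depends on
$S$ through a single number.

\begin{corollary}[Partial CI oracles]
\label{cor:oracle}
Let $r$ be the largest size of $B$ among the queries in $T\setminus S$. If
$r\ge2$ and $\eps\le c/N^2$, then
\[
cN^{-4}\,\Psi(\ell^r,\log(1/\alpha))\le m^*_S\le
C\,\Psi\big(\ell^r,\log(|T\setminus S|/\alpha)\big)\le
CN\,\Psi(\ell^r,\log(1/\alpha)).
\]
If $r=N-2$, the factor $N^{-4}$ can be dropped. If also $\alpha\le1/N$, then
$m^*_S\asymp m^*$, even when $S$ omits only one query.
\end{corollary}

\begin{proof}
For the upper bounds, test the queries in $T\setminus S$ and use $|T|\le
N^22^N$. If $r=N-2$, place the block of Theorem~\ref{th:lower} so that its
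distinguished query is unanswered. The oracle then always answers $false$ and
carries no information. (For $\ell=2$ and $r\le3$ we have $N\le5$, and the
general bound suffices.)

In general, name the variables of a largest unanswered query $X,Y,Z$. Let $U$ be
the set of the other nodes, and let $w=|U|+1$. Write $\one_v$ for the unit
vector at node $v$. Give weight $1$ to the point $0$ and to $\one_v$ for each
$v\in Z\cup U$. Give weight $w$ to $\one_X$, to $\one_Y$ and to
$\one_X+\one_Y+\sum_{v\in U}\one_v$. The total weight is at most $4N$, and the
normalized law $Q$ has $X\indep Y\mid Z$.

For any other query $(i,j,B)$, let $t$ be the table of weights of $(X_i,X_j)$ on
the slice $X_B=0$. We claim that the integer $\det t$ is nonzero. Since
$t_{10},t_{01}\ge1$, this is clear if $t_{11}=0$. Otherwise $t_{11}=w$,
$i,j\notin Z$ and $B\subseteq Z$. If $i,j$ are the pair $X,Y$, then $B\ne Z$ and
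$t_{10}=t_{01}=w<t_{00}$. If instead $j\in U$, say, then $t_{01}=1$, $t_{10}\le
w$ and $t_{00}\ge2$. This proves the claim, so every other query has
$\rho\ge(4N)^{-2}$ under $Q$.

Let $\gamma=(8N)^{-2}$ and $P=(1-\gamma)Q+\gamma H$. Here $(b,H)$ comes from
Lemma~\ref{lem:hard} at distance $\eps/\gamma$. We place $H$ on the
$\ell^r-r-1\ge\ell^r/4$ contexts that $Q$ does not use, with $X_U=0$. Every
other query has $\rho\ge4\gamma-2\gamma>2\eps$ under $P$, and the distinguished
query has $\rho=\gamma\rho(H)$. Thus $P$ is $\eps$-stable for the complete DAG
in the order $Z,X,Y,U$, with $X\to Y$ removed if $b=0$. The oracle again always
answers $false$, and samples of $P$ can be simulated from samples of $H$. As
before, we may assume $\alpha\le e^{-8}$ and take $L=\log(1/\alpha)$. Replacing
$\eps$ by $\eps/\gamma$ multiplies $\Psi$ by at least $\gamma^2$, which gives
the lower bound.
\end{proof}

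\section{Comparison of the Rates}
\label{sec:compare}

Table~\ref{tab:rates} compares our rates with~\eqref{eq:WD} and with a stronger
baseline. The baseline runs the IC algorithm with the tester of~\cite{CDKS},
amplified by majority vote. With the error budget divided as in
Theorem~\ref{th:upper}, it uses $O(\log(N/\alpha)\,\Psi(\ell^{N-2},1))$ samples.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
& fixed $\eps$ and $\alpha$ & $\eps=c/N^2$ and $\alpha=e^{-N}$\\
\midrule
Bound~\eqref{eq:WD} & $N^2(1+2^{3/8})^N$ & $e^NN^6(1+2^{3/8})^N$\\
Tester of~\cite{CDKS} with voting & $2^{6N/7}\log N$ & $2^{6N/7}N^{23/7}$\\
This paper (upper and lower bound) & $\log N$ & $2^{6N/7}N^{17/7}$\\
\bottomrule
\end{tabular}
\caption{Orders of growth as $N\to\infty$ for binary variables and small
$\eps$.}
\label{tab:rates}
\end{table}

For $\ell\ge3$, the comparison with~\eqref{eq:WD} needs care, because
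$1+\ell^{3/8}<\ell^{6/7}$. With fixed $\alpha$ and $\eps=c/N^2$, the
quantity~\eqref{eq:WD} eventually falls below the lower bound of
Theorem~\ref{th:lower}. So Corollary~1 of~\cite{WD} cannot hold as printed. It
rests on their Lemma~1, which assumes that the expected sample size exceeds the
number of contexts and is proved only in a large-sample regime. These conditions
are not carried into their theorem. The first of them alone requires more than
$\ell^{N-2}$ samples. Theorem~\ref{th:upper} has no such conditions.

\section{Closing Remarks}
\label{sec:conclusion}

We have bounded the sample complexity of causal discovery from above for all
parameters, and determined it up to absolute constants in the two regimes of
Corollary~\ref{cor:tight}. The proofs combine a CI tester that is optimal at
high confidence, an entropy bound on the number of dependent variables, and a
stable embedding of hard testing instances. We have not optimized the constants.

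Between the two regimes our bounds do not match. When $\eps$ is much larger than
$N^{-2}$, the lower bound uses conditioning sets of size about $\eps^{-1/2}$,
while the upper bound allows size up to $\log\ell/(2\eps^2)$. The factors
$\sqrt{\log N}$ and $R+2$ in Corollaries~\ref{cor:tight} and~\ref{cor:sparse},
and the polynomial factor in Corollary~\ref{cor:oracle}, also remain. Finally,
Lemma~\ref{lem:entropy} shows that the model of~\cite{WD} is restrictive when
$N$ is large, as~\cite{URBY} found for strong faithfulness in Gaussian models.
Lemma~\ref{lem:test} does not rely on that model and can be used under weaker
assumptions.

\end{document}
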